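# Lower bounds for adaptive Barzilai and Borwein methods with multisecant models

Claude

*Autonomous unpublished manuscript*

**Abstract** The adaptive Barzilai and Borwein method of Liu, Liu and Dong takes its stepsize from a quadratic model that satisfies one secant equation. We show that further secant equations can reduce it to the speed of steepest descent. The results concern strictly convex quadratics without line search, and cover every choice of uniformly bounded models. With two equations, after one Cauchy step and one Barzilai and Borwein step, the slowdown occurs on an open set of starting points, even if the stepsize is truncated. Our main theorem treats the untruncated stepsize and all starting points that satisfy a Szegő-type condition. A large number of equations, independent of the dimension and of the condition number $\kappa$, forces all but boundedly many stepsizes to be at most $16/\lambda_{\max}$. For random problems with uniformly distributed eigenvalues and large $\kappa$, reaching a tolerance $\tau\le1/\kappa$ then takes $\Omega(\kappa\ln(1/\tau))$ iterations, with probability tending to one as the dimension grows.

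**Keywords** Barzilai and Borwein (BB) method · Approximately optimal stepsize · Multisecant update · Lower bound · Strictly convex quadratic minimization

## 1 Introduction

The Barzilai and Borwein (BB) method [1] moves in the same direction as the steepest descent (SD) method, yet is usually much faster. Liu, Liu and Dong [2] read the BB stepsize as the exact minimizer of a model with a scalar Hessian. They improved this model by one BFGS update, and obtained the new adaptive BB (NABB) method. Such model minimizers are now called approximately optimal stepsizes [3,4], and their theory has concentrated on global and R-linear convergence.

Lower bounds are best understood for exact stepsizes. Akaike [5] and Forsythe [6] proved that the SD method settles into a zigzag. Pronzato et al. [7] extended this to a family of stepsizes computed exactly from the current gradient and the Hessian. For the BB method, Yang and Yuan [8] identified the worst asymptotic factor as $(\kappa-1)/(\kappa+1)$, attained on a special orbit. Li et al. [9] found an open set of problems, in each dimension $n\ge4$, on which the BB method is not superlinearly convergent. We know of no earlier lower bound of order $\kappa$ for secant-based stepsizes from typical starting points of large problems.

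In this paper we ask how far the construction of [2] can be improved by making the model satisfy the last $m$ secant equations. The model must stay within a fixed relative distance of the Hessian and is otherwise arbitrary. We prove three lower bounds.

- For $m\ge2$ and every Hessian with $\kappa\ge2$, the method begun with a Cauchy step and a BB step is nearly as slow as the worst case of SD on an open set. This holds with or without the truncation used in [2] (Theorem 4.1).
- After $m$ consecutive Cauchy steps, the untruncated method never takes a long step again, provided that $m$ and the current gradient satisfy an explicit inequality (Theorem 5.1).
- If the initial gradient is spread over the spectral interval, the untruncated method falls into this state by itself. The memory and the time required are large, but independent of $n$ and $\kappa$ (Theorem 5.2).

The last statement is the main result. To remain far from the Cauchy stepsize, a method must keep the norms of a nested sequence of monic polynomials bounded. An irregularity of distribution argument shows that this is impossible.

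Section 2 defines the methods, and Sect. 3 derives their basic properties. Section 4 treats two secant equations, and Sect. 5 treats longer memory. Section 6 applies the bounds to test problems of [2]. Section 7 discusses the limits of the results.

## 2 Preliminaries

Let $f(x)=\frac12x^TAx-b^Tx$, where $A$ is symmetric with eigenvalues $0<\lambda_1\le\dots\le\lambda_n$ and $\lambda_1<\lambda_n$. We study the iteration
$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),$$
for which $g_{k+1}=(I-\alpha_kA)g_k$.

**Notation.** Put $s_k=x_{k+1}-x_k$, $y_k=As_k$, $\kappa=\lambda_n/\lambda_1$, $\Delta=\lambda_n-\lambda_1$ and $\bar\lambda=(\lambda_1+\lambda_n)/2$. Norms are Euclidean or spectral. We write $\Pi_J$ for the spectral projector of $A$ associated with an interval $J$, and $\Pi_1$ for the one associated with $\lambda_1$.

The Cauchy and BB stepsizes are
$$\alpha_k^{SD}=\frac{\|g_k\|^2}{g_k^TAg_k},\qquad \alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}},\qquad \alpha_k^{BB_2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}.$$
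A symmetric positive definite matrix $B_k$ gives the model stepsize and its truncation,
$$\widetilde\alpha_k=\frac{\|g_k\|^2}{g_k^TB_kg_k},\qquad \widehat\alpha_k=\min\{\alpha_k^{BB_1},\max\{\alpha_k^{BB_2},\widetilde\alpha_k\}\}. \tag{2.1}$$

Let $\beta>0$. We call such a matrix an **$(m,\beta)$-model** if
$$B_ks_j=y_j\quad(\max\{0,k-m\}\le j<k),\qquad \|B_k-A\|\le\beta\Delta. \tag{2.2}$$
An **$(m,\beta)$-method** takes $\alpha_k=\widetilde\alpha_k$ with some $(m,\beta)$-model at every $k\ge0$. The models may be chosen with full knowledge of $A$ and $b$. Cauchy steps are allowed, since $B_k=A$ satisfies (2.2). An $(m,\beta)$-method is also an $(m',\beta)$-method for every $m'\le m$.

The main example is the block BFGS update [10] of $D_k=I/\alpha_k^{BB_1}$:
$$B_k=D_k-D_kS_k(S_k^TD_kS_k)^{-1}S_k^TD_k+Y_k(S_k^TY_k)^{-1}Y_k^T. \tag{2.3}$$
Here the columns of $S_k$ form a basis of the span of the last $m$ steps, and $Y_k=AS_k$. We have $-A\preceq B_k-A\preceq D_k\preceq\lambda_nI$, so (2.2) holds with $\beta=\kappa/(\kappa-1)$. For $m=1$, the stepsize $\widehat\alpha_k$ obtained from (2.3) is exactly the NABB stepsize.

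In [2], passing from the scalar model to one secant equation improved the numerical performance. Does some choice of models continue this improvement for larger $m$?

## 3 The multisecant stepsize and its properties

Assume $m\ge2$. We move the spectrum to $[-2,2]$ by setting
$$T=\frac4\Delta(A-\bar\lambda I),\qquad a_k=\frac4\Delta\Big(\frac1{\alpha_k}-\bar\lambda\Big),\qquad \widetilde a_k=\frac4\Delta\Big(\frac1{\widetilde\alpha_k}-\bar\lambda\Big).$$
Let $h_0=g_0/\|g_0\|$ and $h_{k+1}=(a_kI-T)h_k$. Then $h_k$ is a positive multiple of $g_k$. Whenever the denominators are nonzero, define
$$R_k=\|h_k\|,\quad u_k=\frac{h_k}{R_k},\quad r_k=\frac{R_{k+1}}{R_k},\quad v_k=u_k^TTu_k,\quad d_k=a_k-v_k,$$
$$e_k=\frac{\|h_{k+2}-r_k^2h_k\|}{R_{k+1}}.$$
Let $\mu_k$ be the probability measure on $[-2,2]$ with $\int q\,d\mu_k=u_k^Tq(T)u_k$ for all polynomials $q$. Its mean is $v_k$, and $r_k^2=\operatorname{Var}(\mu_k)+d_k^2$. A step is a Cauchy step exactly when $d_k=0$.

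Finally, let $\eta_k\in[0,1]$ be the squared distance from $u_k$ to the span of the steps $s_j$ in (2.2).

**Lemma 3.1** *If $B_k$ is an $(m,\beta)$-model, then $|\widetilde a_k-v_k|\le4\beta\eta_k$. For $\max\{0,k-m\}\le j\le k$ and every monic polynomial $q$ of degree $k-j$,*
$$\eta_k\le\|q(T)h_j\|^2/R_k^2. \tag{3.1}$$
*In particular,*
$$\eta_k\le4R_j^2/R_k^2, \tag{3.2}$$
$$\eta_k\le4e_{k-m}^2R_{k-m+1}^2/R_k^2\qquad(k\ge m). \tag{3.3}$$

*Proof* The symmetric matrix $B_k-A$ vanishes on the span of the stored steps. Hence $|u_k^T(B_k-A)u_k|\le\beta\Delta\eta_k$, which is the first claim.

We have $h_k=\pm\bar q(T)h_j$ for a monic $\bar q$ of degree $k-j$. The vector $(\bar q-q)(T)h_j$ lies in the span of $h_j,\dots,h_{k-1}$, and (3.1) follows.

The monic Chebyshev polynomial $C_i$ of degree $i$ for $[-2,2]$ satisfies $|C_i|\le2$ there. The choice $q=C_{k-j}$ gives (3.2). The choice $j=k-m$ and $q(t)=C_{m-2}(t)\,[(t-a_j)(t-a_{j+1})-r_j^2]$ gives (3.3). □

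From now on,
$$L=16\beta(1+2\beta).$$
For Cauchy steps, the next identity is the monotonicity property behind the results of [5,6].

**Lemma 3.2** *Suppose that $g_k$ and $g_{k+1}$ are nonzero. Then*
$$r_{k+1}^2=r_k^2+e_k^2+2(a_{k+1}-a_k)d_k,\qquad a_k^2\le4-r_k^2+2a_kd_k. \tag{3.4}$$
*For an $(m,\beta)$-method, $r_k\le4+4\beta$ and*
$$r_{k+1}^2\ge r_k^2+e_k^2-2L\eta_k,\qquad a_k^2\le4-r_k^2+L\eta_k. \tag{3.5}$$

*Proof* By the symmetry of $T$,
$$h_{k+2}^Th_k=h_{k+1}^T(a_{k+1}I-T)h_k=R_{k+1}^2+(a_{k+1}-a_k)d_kR_k^2.$$
Expanding $e_k^2$ gives the identity in (3.4). The inequality follows from $r_k^2=a_k^2-2a_kv_k+\|Tu_k\|^2$ and $\|T\|=2$. For an $(m,\beta)$-method, Lemma 3.1 gives $|d_k|\le4\beta\eta_k$ and $|a_k|\le2+4\beta$ at every iteration. These bounds imply the remaining claims. □

Thus the error of the model can decrease $r_k^2$. By (3.3), however, this loss is controlled by the gain $e_{k-m}^2$ made $m$ iterations earlier.

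**Lemma 3.3** *Consider an $(m,\beta)$-method, and let $\gamma>0$ satisfy $\gamma^{m-1}>8L$. Suppose that, for some $j$,*
$$r_k^2\ge\gamma+\sum_{i=j}^{k-1}e_i^2\qquad(j\le k\le j+m). \tag{3.6}$$
*Then the method does not terminate, $\alpha_k/\alpha_k^{SD}\to1$, and*
$$\frac1{\alpha_k}\ge\lambda_1+\frac{\gamma\Delta}{16}\ge\frac{\gamma\lambda_n}{16}\qquad(k\ge j+m). \tag{3.7}$$

*Proof* Put $\theta=8L/\gamma^{m-1}<1$. We claim that for $k\ge j+m$,
$$r_k^2\ge\gamma+\sum_{i=j}^{k-1}e_i^2-\theta\sum_{i=j}^{k-m-1}e_i^2. \tag{3.8}$$
For $k=j+m$ this is (3.6). Suppose it holds up to $k$. Then $r_i^2\ge\gamma$ for $j\le i\le k$, so $g_{k+1}\ne0$, and (3.3) gives
$$2L\eta_k\le\theta e_{k-m}^2. \tag{3.9}$$
Now (3.5) yields (3.8) for $k+1$.

By (3.8), $r_k^2\ge\gamma+e_{k-m}^2$. Together with (3.5) and (3.9), this gives $a_k^2\le4-\gamma$. Hence $\gamma\le4$ and $a_k+2\ge\gamma/4$, which proves (3.7).

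Since $r_k$ is bounded, (3.8) also gives $\sum e_i^2<\infty$. Therefore $\eta_k\to0$ and $d_k\to0$. □

## 4 Two secant equations, with or without truncation

Near the zigzag, the two stepsizes in (2.1) are governed by the following planar maps.

**Lemma 4.1** *Let $H(x,y)=(y,-y)$ or $H(x,y)=(y,\,y-2\max\{x,y\})$. There is an absolute constant $C$ such that $Z_{i+1}=H(Z_i)+\xi_i$ for $j\le i<k$ implies*
$$\|Z_k\|\le C\Big(\|Z_j\|+\sum_{i=j}^{k-1}\|\xi_i\|\Big).$$

*Proof* The first map satisfies $H^3=H$. For the second, consider $z_{i+1}=z_i-2\max\{z_{i-1},z_i\}$.

We cannot have $z_0>z_1>z_2>z_3>z_4$. Indeed, $z_2=z_1-2z_0<z_1$ would give $z_0>0$ and $z_2<0$, and then $z_4=z_3-2z_2>z_3$. So $z_i\ge z_{i-1}$ for some $i\le4$. If this $z_i$ is negative, then $z_{i+1}=-z_i>0$.

Hence some $i\le5$ has $c:=z_i\ge\max\{0,z_{i-1}\}$. From this index the sequence repeats $c,-c,-3c,-c$, so $H^9=H^5$.

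In both cases the iterates of $H$ fix the origin and have a common Lipschitz constant. The claim follows from
$$Z_k=H^{k-j}(Z_j)+\sum_{i=j}^{k-1}\big[H^{k-1-i}(Z_{i+1})-H^{k-1-i}(H(Z_i))\big].\qquad\square$$

**Theorem 4.1** *For $\beta>0$ and $0<\varepsilon\le1/20$ there is $\delta>0$, depending only on $\beta$ and $\varepsilon$, with the following property. Suppose that $\kappa\ge2$, $\operatorname{Var}(\mu_0)>4-\delta$, $\alpha_0=\alpha_0^{SD}$ and $\alpha_1=\alpha_1^{BB_1}$. Let $B_k$ be any $(2,\beta)$-models. Take either $\alpha_k=\widetilde\alpha_k$ for all $k\ge2$, or $\alpha_k=\widehat\alpha_k$ for all $k\ge2$. Then, for all $k$,*
$$|\alpha_k\bar\lambda-1|\le\varepsilon,\qquad \|g_k\|\ge\Big(1-\frac{2(1+\varepsilon)}{\kappa+1}\Big)^k\|\Pi_1g_0\|.$$

For every such $A$, the conditions $\operatorname{Var}(\mu_0)>4-\delta$ and $\Pi_1g_0\ne0$ define an open set of starting points. It is nonempty, because equal weights on the two extreme eigenvalues give variance $4$.

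*Proof* The constants in $O(\cdot)$ depend only on $\beta$. Split $\mu_k$ into its parts on $[-2,0]$ and $(0,2]$. Denote their masses by $\pi_k^-,\pi_k^+$, their conditional means by $c_k^-,c_k^+$, and their conditional variances by $V_k^-,V_k^+$. Put
$$z_k=\ln\frac{\pi_k^+}{\pi_k^-},\quad V_k=V_k^-+V_k^+,\quad W_k=4-c_k^++c_k^-,\quad \Lambda_k(a)=\ln\frac{a-c_k^-}{c_k^+-a}.$$
Then $\Lambda_k$ is increasing, $\Lambda_k(v_k)=z_k$ and $|v_k|\le|z_k|+W_k$. The hypothesis gives $|v_0|<\sqrt\delta$ and $\int(2-|t|)\,d\mu_0\le\delta/2$. Hence $z_0=O(\sqrt\delta)$ and $W_0=O(\delta)$.

Consider one step with $|a_i|\le1/10$ and $W_i\le1/2$. It multiplies $\mu_i$ by $(t-a_i)^2$ and normalizes. Writing $E^+$ for the conditional mean over $(0,2]$, we get
$$c_{i+1}^+-c_i^+=\frac{E^+[(t-c_i^+)^2(t+c_i^+-2a_i)]}{E^+[(t-a_i)^2]}\in\Big[\frac{V_i^+}4,\,3V_i^+\Big].$$
Here we used that $t+c_i^+-2a_i\in[1.3,4.2]$ and that the denominator lies in $[1.96,4.41]$. The lower part behaves symmetrically. Therefore
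$$W_{i+1}\le W_i-V_i/4,\qquad r_i\ge1,\qquad \sup_{[-1,1]}|\Lambda_{i+1}-\Lambda_i|=O(V_i). \tag{4.1}$$
Moreover, $\Lambda_i'=O(1)$ on $[-1,1]$, and
$$z_{i+1}=z_i+\ln\frac{(c_i^+-a_i)^2+V_i^+}{(a_i-c_i^-)^2+V_i^-}=z_i-2\Lambda_i(a_i)+O(V_i). \tag{4.2}$$

We prove by induction that $|a_i|,|v_i|\le\varepsilon$ for all $i$, if $\delta$ is small. Since $a_0=a_1=v_0$, (4.1) and (4.2) give $z_1,z_2=O(\sqrt\delta)$, and the claim holds for $i\le1$.

Suppose it holds for $i\le k$, where $k\ge1$. By (4.1), $W_{k+1}\le W_0$ and $\sum_{i\le k}V_i\le4W_0=O(\delta)$. Apply Lemma 3.1 with $q(t)=(t-c_{i-2}^-)(t-c_{i-2}^+)$. Since $\int q^2d\mu_{i-2}\le16V_{i-2}$ and $R_i\ge R_{i-2}$, we obtain
$$|\widetilde a_i-v_i|\le64\beta V_{i-2}\qquad(2\le i\le k+1). \tag{4.3}$$

Truncation projects $\widetilde a_i$ onto an interval with left endpoint $v_{i-1}$. For $2\le i\le k$, the length of this interval is
$$\frac{\Delta\operatorname{Var}(\mu_{i-1})}{4\,u_{i-1}^TAu_{i-1}}\ge\frac18,$$
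because $\kappa\ge2$ and $\operatorname{Var}(\mu_{i-1})\ge\min_\pm(c_{i-1}^\pm-v_{i-1})^2\ge1$. For small $\delta$ the right endpoint is therefore inactive. So $a_i=\widetilde a_i$ without truncation, and $a_i=\max\{\widetilde a_i,v_{i-1}\}$ with it.

By (4.1)–(4.3), for the corresponding map $H$ of Lemma 4.1,
$$(z_i,z_{i+1})=H(z_{i-1},z_i)+O(V_i+V_{i-1}+V_{i-2})\qquad(2\le i\le k).$$
That lemma gives $z_k,z_{k+1}=O(\sqrt\delta)$, with a constant independent of $k$. Hence $v_k$, $v_{k+1}$ and $\widetilde a_{k+1}$ are $O(\sqrt\delta)$. So is $a_{k+1}$, which lies between $v_k$ and $\widetilde a_{k+1}$. This closes the induction.

Finally, $|a_k|\le\varepsilon$ implies $|\alpha_k\bar\lambda-1|\le\varepsilon$, and $\Pi_1g_{k+1}=(1-\alpha_k\lambda_1)\Pi_1g_k$. □

**Remark** For the NABB method itself, the orbit with constant stepsize $1/\bar\lambda$ is repelling, so the second equation matters. Let $A=\operatorname{diag}(c-1,c+1)$ with $c>1$. Write $1/\alpha_k=c+x$, $z=z_k$, $d=-\tanh(z/2)$ and $V=1-d^2$. By (2.3) with $m=1$, one untruncated iteration is
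$$z\mapsto z+2\ln\Big|\frac{1-x}{1+x}\Big|,\qquad x\mapsto-d+V\,\frac{V/(c-d)-2(x+d)}{(x+d)^2+V}.$$
A fixed point with $x=0$ satisfies $V/(c-d)=2d+d/V$. The left side lies in $(0,1+d)$, so $0<d<1/2$, and the truncation is inactive nearby. The Jacobian there has trace $-1$ and determinant $2V(3-2d^2-d^2/V^2)-2>13/12$. Both of its eigenvalues lie outside the unit circle.

## 5 Longer memory and general starting points

In this section the stepsize is not truncated. We begin with an explicit result.

**Theorem 5.1** *Suppose that an $(m,\beta)$-method with $m\ge2$ takes Cauchy steps at iterations $j,\dots,j+m-1$, and that $\gamma=\operatorname{Var}(\mu_j)$ satisfies*
$$\gamma^{m-1}>128\beta(1+2\beta).$$
*Then, for all $k\ge j$,*
$$\alpha_k\le\frac{16}{\gamma\lambda_n},\qquad \|g_k\|\ge\exp\Big(-\frac{16(k-j)}{\gamma(\kappa-1)}\Big)\|\Pi_1g_j\|.$$

*Proof* During the Cauchy steps $d_k=0$. So (3.4) gives (3.6) with equality, and also $a_k^2\le4-\gamma$ for $j\le k<j+m$. Together with Lemma 3.3, this shows that (3.7) holds for all $k\ge j$. Hence $1-\alpha_k\lambda_1\ge\big(1+\frac{16}{\gamma(\kappa-1)}\big)^{-1}$, and the claims follow. □

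We now remove the Cauchy steps. Let $d\nu=dt/(\pi\sqrt{4-t^2})$ be the arcsine distribution on $[-2,2]$. We use the classical fact that $\int\ln|t-a|\,d\nu(t)\ge0$ for every real $a$.

For $0<\sigma\le1$, call a starting point **$(\sigma,N)$-spread** if there is a nonnegative $w\in L^1(\nu)$ such that
$$\int\ln w\,d\nu\ge2\ln\sigma \tag{5.1}$$
and
$$\int q^2d\mu_0\ge\int q^2w\,d\nu\quad\text{for all real polynomials $q$ of degree at most }N. \tag{5.2}$$
Condition (5.1) is Szegő's condition. Condition (5.2) involves only finitely many moments, so discrete measures can satisfy it.

Put $P_k(t)=\prod_{j<k}(t-a_j)$, so that $R_k^2=\int P_k^2d\mu_0$. The next lemma is a weighted $L^2$ analogue of a theorem of Wagner [11], which answered a question of Erdős about maximum norms and was strengthened by Beck [12]. The idea of adding contributions from dyadic scales goes back to Roth [13].

**Lemma 5.1** *For $0<\sigma\le1$ and $R\ge1$ there is an integer $N_0(\sigma,R)$ such that, for every nonnegative $w\in L^1(\nu)$ satisfying (5.1) and all real $a_0,a_1,\dots$,*
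$$\max_{k\le N_0}\int P_k^2w\,d\nu>R^2.$$

*Proof* Projecting $a_j$ onto $[-2,2]$ does not increase $|P_k|$ on that interval. So we may assume $a_j=2\cos\theta_j$.

By [14, Theorem 17.16], there is a function $G$ in the Hardy space $H^2$ of the unit disc, without zeros in the disc, such that $|G(e^{i\theta})|^2=w(2\cos\theta)$ almost everywhere and $\ln|G(0)|=\frac12\int\ln w\,d\nu$. Define
$$F_k(z)=G(z)\prod_{j<k}(z-e^{i\theta_j})(z-e^{-i\theta_j}).$$
Then $F_k$ has no zeros in the disc, $|F_k(0)|\ge\sigma$, and $\|F_k\|_{H^2}^2=\int P_k^2w\,d\nu$.

Suppose that $\|F_k\|_{H^2}\le R$ for all $k\le2^J$. We shall bound $J$. Each circle $|z|=\rho<1$ is given its uniform probability measure.

On such a circle the mean of $\ln|F_k|$ is at least $\ln\sigma$. By Jensen's inequality, the mean of its positive part is at most $\frac12\ln(1+R^2)\le\ln(2R)$. Markov's inequality, applied to the negative part, gives
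$$|F_k|\ge\omega:=\Big(\frac{\sigma}{2R}\Big)^8\quad\text{outside a set of measure at most }\frac18. \tag{5.3}$$

Let $l\ge1$, $k+l\le2^J$ and $1-\rho\le1/(64l)$. On $|z|=\rho$ we have
$$\operatorname{Re}\Big(\frac{zF_{k+l}'}{F_{k+l}}-\frac{zF_k'}{F_k}\Big)=l-\frac12\sum_\zeta\frac{1-\rho^2}{|z-\zeta|^2}, \tag{5.4}$$
where $\zeta$ runs over the $2l$ points $e^{\pm i\theta_j}$ with $k\le j<k+l$.

Remove the points $z$ whose angular distance $\vartheta$ from some $\zeta$ is less than $\pi/(8l)$. They have measure at most $1/4$. Each term of the sum is at most $\pi^2(1-\rho)/\vartheta^2$, so its integral over the remaining set is at most $8l(1-\rho)$. The part of the remaining set where the sum exceeds $l$ therefore has measure at most $16l(1-\rho)\le1/4$.

Using (5.3) twice, we find a set of measure at least $1/4$ on which (5.4) is at least $l/2$ and $|F_k|,|F_{k+l}|\ge\omega$. On this set $\max\{|F_k'|,|F_{k+l}'|\}\ge\omega l/4$. If $E_k(\rho)$ denotes the mean of $|F_k'|^2$ on the circle, then
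$$E_k(\rho)+E_{k+l}(\rho)\ge\omega^2l^2/64.$$

For each $l=1,2,4,\dots,2^{J-1}$, the indices $0,\dots,2^J-1$ split into pairs $\{k,k+l\}$. So the average $\bar E(\rho)$ of $E_k(\rho)$ over these indices is at least $\omega^2l^2/128$ whenever $1-\rho\le1/(64l)$. Integrating over the $J$ disjoint ranges $1/(128l)<1-\rho\le1/(64l)$ gives
$$\int_0^1(1-\rho)\bar E(\rho)\,d\rho\ge J\omega^2/128^3.$$
On the other hand, if $F_k=\sum_s c_sz^s$, then
$$\int_0^1(1-\rho)E_k(\rho)\,d\rho=\sum_{s\ge1}\frac{s^2|c_s|^2}{2s(2s-1)}\le R^2.$$
Thus $J\le128^3R^2/\omega^2$. We may take $N_0=2^J$ for any larger integer $J$. □

By (3.2), a large $R_k$ makes the model stepsize almost exact. The next lemma shows that $R_k$ cannot then stay nearly constant.

**Lemma 5.2** *Fix $\sigma$ and $\beta$. For every sufficiently large $X$ there is $N_1=N_1(\sigma,\beta,X)$ with the following property. For any $(m,\beta)$-method with $m\ge N_1$ and any $(\sigma,N_1)$-spread starting point, some $j\le N_1$ satisfies*
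$$R_j\ge X/2,\qquad r_j^2\ge1+2X^{-1/2}.$$

*Proof* Put $M=4+4\beta$, $\varepsilon=X^{-1/2}$, $l=\lceil X^{1/8}\rceil$ and $N_1=N_0(\sigma,MX)+2l$. By (5.2),
$$R_k^2\ge\int P_k^2w\,d\nu>0\qquad(k\le N_1). \tag{5.5}$$
In particular, the method does not terminate in this range. By Lemma 5.1 there is a first index $p<N_0$ with $R_{p+1}>MX$. Since $r_p\le M$, we have $X\le R_p\le MX$ and $r_p>1$.

For $k\le N_1$, (3.2) with $j=0$ gives $\eta_k\le4/R_k^2$. We claim that, for large $X$,
$$R_k\ge\frac X2,\qquad r_k^2\ge1+\sum_{i=p}^{k-1}e_i^2-\frac{64Ll}{X^2}\qquad(p\le k\le p+2l). \tag{5.6}$$
Suppose this holds at the indices $p,\dots,k-1$. There $2L\eta_i\le32L/X^2$, so (3.5) gives the second inequality at $k$. Also $R_k^2\ge X^2(1-64Ll/X^2)^{2l}\ge X^2/4$. This proves (5.6).

Assume, for a contradiction, that $r_k^2<1+2\varepsilon$ for all $p\le k\le p+2l$. For large $X$ we then have $R_{p+2l}\le2MX$. By (5.6), we also have $e_i^2\le3\varepsilon$ and $r_ir_{i+1}\ge3/4$ for $p\le i<p+2l$. Since
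$$e_i^2=\|r_{i+1}u_{i+2}-r_iu_i\|^2\ge r_ir_{i+1}\|u_{i+2}-u_i\|^2,$$
it follows that $|v_{i+2}-v_i|\le4\|u_{i+2}-u_i\|\le8\sqrt\varepsilon$. Furthermore $|d_i|\le64\beta/X^2$. Hence, for $0\le i<l$,
$$|a_{p+2i}-v_p|,\ |a_{p+2i+1}-v_{p+1}|\le8l\sqrt\varepsilon+64\beta/X^2. \tag{5.7}$$
The right side tends to zero as $X\to\infty$.

By Chebyshev's theorem, the monic quadratic $(t-v_p)(t-v_{p+1})$ has maximum modulus at least $2$ on $[-2,2]$. Its derivative there is at most $8$ in modulus. So its modulus is at least $7/4$ on an interval $U\subset[-2,2]$ of length $1/32$, and $\nu(U)\ge1/(64\pi)$. By (5.7), for large $X$,
$$|P_{p+2l}|\ge(3/2)^l|P_p|\quad\text{on }U.$$
Using (5.1), then $\ln x\le\ln(1+x)$, Jensen's inequality and (5.5), we obtain
$$\begin{aligned}2\ln\sigma&\le\int\ln(P_p^2w)\,d\nu\\&\le\int_{[-2,2]\setminus U}\ln(P_p^2w)\,d\nu+\int_U\ln(P_{p+2l}^2w)\,d\nu-2l\,\nu(U)\ln\tfrac32\\&\le2\ln(1+4M^2X^2)-\frac{l}{32\pi}\ln\tfrac32.\end{aligned}$$
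This is false for large $X$, because $l\ge X^{1/8}$. □

**Theorem 5.2** *For every $0<\sigma\le1$ and $\beta>0$ there is an integer $N$, depending only on $\sigma$ and $\beta$, with the following property. Put $K=2N$ and $C=128\cdot8^K$. From a $(\sigma,N)$-spread starting point, no $(m,\beta)$-method with $m\ge N$ terminates. Every such method satisfies $\alpha_k/\alpha_k^{SD}\to1$ and*
$$\alpha_k\le16/\lambda_n\qquad(k\ge K). \tag{5.8}$$
*Moreover, for all $k\ge0$ and $0<\ell\le\lambda_n/C$,*
$$\|g_k\|\ge2^{-K}e^{-Ck\ell/\lambda_n}\min_{0\le i\le K}\big\|\Pi_{[2\cdot8^i\ell,\,4\cdot8^i\ell]}\,g_0\big\|. \tag{5.9}$$

*Proof* Fix $X\ge\max\{1,128L\}$ for which Lemma 5.2 holds. Put $\varepsilon=X^{-1/2}$ and $\gamma=1+\varepsilon$. Choose $N\ge N_1$ so that
$$\gamma^{N-1}>8L,\qquad 32L\gamma^{-(N-N_1)}\le\varepsilon^2.$$
We may assume $m=N$. Let $j$ be the index given by Lemma 5.2.

We verify (3.6) by induction on $k$. It holds for $k=j$. Suppose it holds before some $k\le j+m$. Then $R_i^2\ge R_j^2\gamma^{i-j}$ for $j\le i<k$. Apply (3.2) from index $0$ when $i\le m$, and from index $j$ otherwise. This gives
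$$\eta_i\le\begin{cases}16X^{-2}\gamma^{-(i-j)},&i\le m,\\4\gamma^{-(i-j)},&i>m.\end{cases}$$
Since $\sum_{s\ge0}\gamma^{-s}\le2/\varepsilon$ and $j\le N_1$,
$$2L\sum_{i=j}^{k-1}\eta_i\le\frac{64L}{\varepsilon X^2}+\frac{16L}\varepsilon\gamma^{-(N-N_1)}\le\varepsilon.$$
Now (3.5) and $r_j^2\ge1+2\varepsilon$ give (3.6) at $k$. Lemma 3.3 applies with $\gamma>1$ and $j+m\le K$. This proves everything except (5.9).

One of the $K+1$ intervals $(8^i\ell,8^{i+1}\ell]$, $0\le i\le K$, contains none of $1/\alpha_0,\dots,1/\alpha_{K-1}$. For this $i$, let $\lambda\in[2\cdot8^i\ell,4\cdot8^i\ell]$. If $s<K$, then $|1-\alpha_s\lambda|\ge1/2$. If $s\ge K$, then $\alpha_s\lambda\le16\lambda/\lambda_n\le1/2$, and so
$$1-\alpha_s\lambda\ge e^{-32\lambda/\lambda_n}\ge e^{-C\ell/\lambda_n}.$$
Multiplying these factors gives (5.9). □

**Remark** The bound on $B_k$ cannot be dropped. Let $B_k$ be $A$ plus a nonnegative multiple of the projector orthogonal to all earlier steps. This matrix satisfies every secant equation, and it can produce any stepsize in $(0,\alpha_k^{SD}]$ while the gradients remain linearly independent. Removing the eigenvalues in decreasing order then gives finite termination.

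## 6 Consequences for the test problems

Consider the following two families, which are the second and third quadratic test sets of [2] with the dimension left free. The entries of the random vectors are independent and uniform on $[-10,10]$, and are independent of $A$.

- **(U)** The eigenvalues of $A$ are $1$, $\kappa$ and $n-2$ independent uniform points of $[1,\kappa]$. The vector $b$ is random and $x_0=0$.
- **(L)** The matrix $A$ is a positive multiple of $\operatorname{tridiag}(-1,2,-1)$. The minimizer and $x_0$ are independent random vectors.

The stopping rule is $\|g_k\|\le\tau\|g_0\|$.

**Theorem 6.1** *For every $\beta>0$ there are $m_0$ and $c>0$, depending only on $\beta$, such that each of the following holds with probability tending to one as $n\to\infty$.*

(a) *On (U) with fixed $\kappa\ge1/c$, every $(m,\beta)$-method with $m\ge m_0$ needs at least $c\,\kappa\ln(1/\tau)$ iterations, for all $0<\tau\le1/\kappa$.*

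(b) *On (L) with fixed $0<\tau\le c$, every such method needs at least $c\,\tau^{-4/5}$ iterations.*

(c) *On (U) with $\kappa\ge10$, take twelve Cauchy steps and then the untruncated stepsize from (2.3), with any $m\ge6$. Then $\alpha_k\le5/\lambda_n$ and $\|g_k\|\ge(1-5/\kappa)^k\|\Pi_1g_0\|$ for all $k$.*

*Proof* Let $\xi$ have independent, identically distributed, bounded and centred entries. For a fixed polynomial $q$ and given $T$, the quantity $\xi^Tq(T)\xi/n$ has variance $O(1/n)$ and mean $\operatorname{Var}(\xi_1)\operatorname{tr}q(T)/n$. The eigenvalue distribution of $T$ tends to $dt/4$ for (U) and to $\nu$ for (L). Also $g_0=\xi$ for (U) and $g_0=A\xi$ for (L), with $\xi$ of the above kind.

Hence the moments of $\mu_0$, and the masses of intervals, converge in probability to those of $w_*\,d\nu$, where
$$w_*(t)=\tfrac\pi4\sqrt{4-t^2}\ \text{ for (U)},\qquad w_*(t)=\tfrac16(t+2)^2\ \text{ for (L)}.$$
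In both cases $w=w_*/2$ satisfies (5.1) with an absolute constant $\sigma$. The limiting moment matrices are positive definite, so for each fixed $N$, (5.2) holds with probability tending to one. Thus Theorem 5.2 applies with $m_0=N$.

(a) Let $\kappa\ge\max\{C,16^K\}$ and take $\ell=1$. Each interval in (5.9) has limiting mass greater than $1/\kappa$. Therefore
$$\|g_k\|/\|g_0\|\ge2^{-K}\kappa^{-1/2}e^{-Ck/\kappa}\ge\tau^{3/4}e^{-Ck/\kappa}.$$
Stopping requires $k\ge\kappa\ln(1/\tau)/(4C)$.

(b) Take $\ell=x\lambda_n$ with $x=(3\cdot2^K\tau)^{4/5}$, which is at most $1/C$ for small $\tau$. In the variable $y=\lambda/\lambda_n$, the limiting density is at least $8y^{3/2}/(3\pi)$. So each interval in (5.9) has limiting mass greater than $x^{5/2}$. This gives $\|g_k\|/\|g_0\|\ge3\tau e^{-Ckx}$, and stopping requires $k\ge1/(Cx)$.

(c) For the uniform measure on $[-2,2]$, all Cauchy steps have $a_k=0$. The $j$th measure is proportional to $t^{2j}dt$ and has variance $4(2j+1)/(2j+3)$. By continuity in the moments, $a_0,\dots,a_5\to0$ and $\operatorname{Var}(\mu_6)\to52/15$ in probability. The method is a $(6,10/9)$-method, and
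$$128\cdot\tfrac{10}9\cdot\tfrac{29}9<459<500<(52/15)^5.$$
Theorem 5.1 with $j=m=6$ gives $\alpha_k\le5/\lambda_n$ for $k\ge6$. The first six stepsizes tend to $1/\bar\lambda$ and satisfy the same bound. □

For comparison, Chebyshev stepsizes [15] meet the stopping rule in $O(\sqrt\kappa\ln(1/\tau))$ iterations. On (L), the NABB counts in Table 4 of [2] rise from $9$ to about $437$ as $\tau$ falls from $10^{-2}$ to $10^{-6}$. This is an empirical exponent near $0.42$, against the exponent $0.8$ in (b).

## 7 Conclusion and discussion

We have shown that the construction behind the NABB method cannot be improved indefinitely by adding secant equations to bounded models. A second equation already traps the iteration on an open set, with or without truncation. With enough equations, the untruncated method is reduced to stepsizes of order $1/\lambda_n$ from every spread starting point, even when the models are chosen with complete knowledge of the problem.

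The results have three limits. First, the integer $N$ produced by the proof of Theorem 5.2 is very large; our bounds with small memory use prescribed initial steps. Second, truncation is covered only by the local Theorem 4.1. Third, the results do not apply to limited memory BFGS matrices, which in general satisfy only the newest secant equation, or to Fletcher's method [16], which takes reciprocals of Ritz values as stepsizes.

It remains open whether $m=2$ suffices in Theorem 5.2 for the particular update (2.3), and whether that theorem survives truncation.
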